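# A Triple-Logarithmic Threshold for Cross-Validated Estimation of Multiple Matrix Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Li (2018) estimate several graphs from matrix-valued data using a nonconvex sparsity penalty and a nonconvex group penalty, tuned together by cross-validation. Their guarantees cover one penalty at a time, at ideal tuning values. We determine when exact recovery extends to the jointly tuned estimator. We assume groups of equal size $n$ with a common temporal covariance over $q$ time points, well-conditioned covariances, graphs of bounded degree on $p$ nodes, and $nq\ge p^{1+\eta}$. The penalty is minimax concave, the objective is convex, and the search is over a fine grid of levels that leave true edges unshrunk. Let $m$ count the absences of union edges from the individual graphs. There is a sharp threshold $m^*$, an explicit multiple of $\log\log\log p$. If $1\le m\le(1-\varepsilon)m^*$, then with probability tending to one all estimated graphs coincide, so every difference between the groups is lost. If $m=0$ or $m\ge(1+\varepsilon)m^*$, all graphs are recovered with probability tending to one. An example shows that the error probability above the threshold can still be as large as a negative power of $m$, whatever the sample size.

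**Key Words:** Cross-validation; Gaussian graphical model; Group penalty; Matrix normal distribution; Nonconvex penalization; Phase transition.

## 1 Introduction

Brain connectivity studies compare conditional independence graphs across diagnostic groups. The graphs are expected to be nearly equal, and their few differences are the object of the study. For such data, Zhu and Li (2018) proposed a matrix normal likelihood with one nonconvex penalty on each entry and another on each edge across groups. They choose the two penalty levels by five-fold cross-validation.

Their two theorems each switch off one penalty, and show that some level of the other gives an oracle estimator with probability at least $1-6K/(p\vee q)^2$. They leave the case of two active penalties open, noting that it would require a measure of similarity between the graphs. They also argue that the small bias of a nonconvex penalty makes it well suited to cross-validation.

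We ask how far their guarantees extend to the estimator with both penalties tuned from the data, and give a sharp answer for balanced designs under the assumptions of Section 3. The relevant measure of similarity is the number $m$ of discordant entries, and too much similarity is harmful. Below a threshold of order $\log\log\log p$, the procedure returns the union graph for every group. In particular, for two graphs that differ in one strong edge, the probability of recovery tends to zero. Above the threshold the procedure returns the oracle estimator, but the probability bound of Zhu and Li can fail.

The cause is that the two levels determine the shape of a thresholding region as well as its size. As the entrywise level approaches zero, the region passes through about $\log\log p$ shapes that admit almost disjoint sets of false edges. By chance, the best shape lowers the standardized validation loss by a multiple of $\log\log\log p$. Cross-validation accepts this gain whenever it exceeds the cost of fitting the $m$ discordant entries.

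The closest negative results have other causes. In fixed dimension, cross-validation with a fixed splitting ratio overfits with positive probability (Shao, 1993; Zhang, 1993). Meinshausen and Bühlmann (2006) and Lyu et al. (2024) study the failure of predictive tuning for graphs estimated by the lasso, which shrinks true edges. In our setting the search contains the unshrunk oracle fit, and the failure probability still tends to one. Consistency has been obtained by changing the splitting scheme (Feng and Yu, 2019) or adding a testing step (Lyu et al., 2026). The convex form of the two penalties was used for multiple graphs by Danaher et al. (2014). Theory for sparse group penalties, such as Cai et al. (2022) and Tugnait (2025), uses prescribed levels. We know of no earlier recovery threshold for two jointly cross-validated penalties.

The slow growth of a maximum over many scales is familiar from Darling and Erdős (1956) and Hartigan (1985). The use of an eigenvalue constraint to obtain convexity follows Loh and Wainwright (2017) and Zhu and Li (2018). Conditioning on the training data to control validation noise is standard; see Chetverikov et al. (2021).

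Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Model

### 2.1 Penalized optimization

We observe independent $p\times q$ matrices
$$X_{ki}\sim N(M_k,\Sigma_{kS}\otimes\Sigma_T),\qquad i=1,\dots,n,\quad k=1,\dots,K.$$
Let $\Gamma_k$ be the correlation matrix of $\Sigma_{kS}$, and let $\Omega_k^0=\Gamma_k^{-1}$. Let $A_k$ be the set of unordered pairs at which $\Omega_k^0$ has a nonzero off-diagonal entry. Put
$$A^u=\bigcup_k A_k,\qquad m=\sum_k|A^u\setminus A_k|.$$

For a sample $I$ of subjects, let $\widehat\Gamma_k^I$ be $\sum_{i\in I}(X_{ki}-\bar X_k^I)(X_{ki}-\bar X_k^I)^\top$ rescaled to have unit diagonal. Define
$$\mathcal L_I(\Omega)=\tfrac12\sum_k\{\operatorname{tr}(\widehat\Gamma_k^I\Omega_k)-\log\det\Omega_k\}.$$
The estimator $\widehat\Omega^I(\lambda)$ minimizes
$$\mathcal L_I(\Omega)+\sum_{f}\Big\{\sum_kp_{\lambda_1}(|\omega_{kf}|)+p_{\lambda_2}(|\omega_f|)\Big\}\quad\text{over }0\prec\Omega_k\preceq R\,\mathrm{Id}.\tag{1}$$
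Here $f$ runs over pairs of nodes, $\omega_f=(\omega_{1f},\dots,\omega_{Kf})$, and $|\cdot|$ is the Euclidean norm. This is problem (2) of Zhu and Li, divided by $2n$. We use the minimax concave penalty (Zhang, 2010), with $p_\lambda(0)=0$ and $p_\lambda'(x)=(\lambda-x/a)_+$.

The oracle estimator $\widetilde\Omega^I$ minimizes $\mathcal L_I$ over the same set, subject to the true zero pattern of each $\Omega_k^0$.

### 2.2 Parameter tuning

Split each group into $V$ equal folds of $n/V\ge2$ subjects. Write $I=l$ for fold $l$, $I=-l$ for its complement, and $I=0$ for the full sample. Given a compact search set $\Lambda$, let $\widehat\lambda$ be any minimizer of
$$\mathrm{CV}(\lambda)=\sum_{l=1}^V\mathcal L_l\{\widehat\Omega^{-l}(\lambda)\}.$$
The output is $\widehat\Omega=\widehat\Omega^0(\widehat\lambda)$, with edge sets $\widehat A_k$. The same levels are used in the training fits and the final fit. Define
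$$\nu=n-\frac nV-1,\qquad\kappa=\frac{\nu}{n/V-1},\qquad\theta=\frac{n/V}{\nu},\qquad m^*=\frac{2\kappa}{V}\log\log\log p.$$
For five folds and large $n$, we have $m^*\approx1.6\log\log\log p$ and $\theta\approx1/4$.

## 3 Asymptotics

Let $p\to\infty$, with $K\ge2$, $V\ge2$ and the positive constants $c_0,s_0,\eta,R,a$ fixed. We assume the following.

**(A1)** The eigenvalues of $\Sigma_T$ and of every $\Gamma_k$ lie in $[c_0^{-1},c_0]$.

**(A2)** The graph $A^u$ has maximum degree at most $s_0$, and $nq\ge p^{1+\eta}$.

**(A3)** $R>c_0$ and $a>2R^2$.

**(A4)** Let $\bar\lambda=B\sqrt{\log p/(nq)}$, where $B_0\le B\le\log p$ and $B_0$ is a sufficiently large constant. The set $\Lambda$ lies in $[0,\bar\lambda]^2$ and contains a point with $\lambda_1\ge\bar\lambda/2$. Every nonzero off-diagonal entry of every $\Omega_k^0$ has magnitude at least $2a\bar\lambda$.

Assumption (A3) makes (1) strongly convex, so local minima play no role. Assumption (A4) allows signals of the order required by Zhu and Li, as well as signals of constant size.

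We call $\Lambda$ *fine* if every point of $[0,\bar\lambda]^2$ is within $o\{(nq\log p)^{-1/2}\}$ of it. The whole square is fine. So is a regular grid with $\gg B\log p$ values on each axis.

### 3.1 Few discordant edges

**Theorem 1.** *Assume (A1)–(A4), and let $\Lambda$ be fine. If $1\le m\le(1-\varepsilon)m^*$ for a fixed $\varepsilon>0$, then*
$$\mathbb P(\widehat A_1=\dots=\widehat A_K=A^u)\to1.$$
*In particular, the probability of recovering all the graphs tends to zero.*

There is no upper limit on $n$ or $q$, so more data cannot repair the failure. The theorem covers a chain in one group and the same chain with a fixed number of added edges in another, which is the type of design simulated by Zhu and Li.

### 3.2 Many discordant edges

**Theorem 2.** *Assume (A1)–(A4). If $m=0$, or if $m\ge(1+\varepsilon)m^*$ for a fixed $\varepsilon>0$, then*
$$\mathbb P(\widehat\Omega=\widetilde\Omega^0\text{ and }\widehat A_k=A_k\text{ for all }k)\to1.$$
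*The same holds for every $m$ if $\Lambda\subset\{\lambda_2\le C\lambda_1\}$ for a fixed $C$.*

Thus the constant in $m^*$ is sharp. The last statement gives a remedy, and shows that the failure in Theorem 1 comes from enlarging the search. The next example limits the speed of convergence in Theorem 2.

**Theorem 3.** *Assume (A1)–(A4), and let $\Lambda$ be fine. Suppose each pair in $\bigcup_k(A^u\setminus A_k)$ is a connected component of $A^u$. If $m\to\infty$ and $m$ is at most a fixed power of $\log p$, then*
$$\mathbb P(\widehat A_k\ne A_k\text{ for some }k)\ge m^{-\theta-o(1)}.$$

For five folds, $n\to\infty$ and $m\asymp\log p$, the error probability is at least $(\log p)^{-1/4-o(1)}$. Hence no error bound that decays as a power of $p$ holds throughout the consistent regime.

## 4 Discussion

Under our assumptions, joint cross-validation over a fine grid recovers identical graphs and sufficiently different graphs, and erases the differences in between. A triple logarithm is tiny at realistic dimensions. Theorem 1 therefore limits what can be proved about the procedure, and should not be read as a numerical prediction.

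The proof of Theorem 1 uses the equal noise levels of the groups, and we do not claim the same threshold for unbalanced designs. We keep $a$ fixed, as the theorems of Zhu and Li do, although (A3) asks for a value more than four times their $R^2/2$. We do not treat growing degrees, the regime $p\gg nq$, levels large enough to shrink true edges, or the window $m\sim m^*$.

# Appendix

## A Technical lemmas

### Notation and standard facts

We may take $M_k=0$ and $\Sigma_{kS}=\Gamma_k$. Put
$$L=\log p,\quad\ell=\log\log L,\quad T_*=2\sqrt L,\quad N=\nu\frac{(\operatorname{tr}\Sigma_T)^2}{\operatorname{tr}\Sigma_T^2}\asymp nq,\quad\epsilon_N=\sqrt{L/N}.$$
The positive constants $c,C$ may change between lines and do not depend on $B$. The abbreviation *whp* means with probability $1-O(e^{-c\sqrt L})$. Note that $1\le\kappa\le2V$ and $1/V\le\theta\le2$.

On $K$-tuples of symmetric matrices use $\langle U,D\rangle=\frac12\sum_k\operatorname{tr}(U_kD_k)$, with norm $\|\cdot\|$. The off-diagonal entries $(k,f)$ are then orthonormal coordinates. Let $\mathcal A$ contain the diagonal coordinates and the true edges, and let $\mathcal M$ be its complement. Then $\mathcal M$ consists of the set $\mathcal N$ of $m$ discordant entries and all coordinates of the *outer* pairs $f\notin A^u$. Define
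$$(HD)_k=\Gamma_kD_k\Gamma_k,\qquad\Pi U=U_{\mathcal M}-H_{\mathcal{MA}}H_{\mathcal{AA}}^{-1}U_{\mathcal A},\qquad J=\Pi H\Pi^*.$$
Both $H$ and its Schur complement $J$ have spectrum in $[c_0^{-2},c_0^2]$. The diagonal entries of $J$ are at most $1+\max_{k,i\ne j}\Gamma_{kij}^2\le2-c$. Write $J_{\mathcal N}$ for the principal submatrix on $\mathcal N$.

Let $P_I$ be the centering projection for sample $I$, of rank $\nu_I$. Let $S^I$ be the centered sums of squares divided by $\nu_I\operatorname{tr}\Sigma_T$. Set
$$W^I=\sqrt N(S^I-\Gamma),\quad\widehat W^I=\sqrt N(\widehat\Gamma^I-\Gamma),\quad Z^I=\Pi W^I,\quad G^I=\sqrt N\{\widehat\Gamma^I-(\widetilde\Omega^I)^{-1}\}.$$
Then
$$\operatorname{Cov}(W^I,W^{I'})=\frac{\nu\operatorname{tr}(P_IP_{I'})}{\nu_I\nu_{I'}}H.\tag{S1}$$
In particular, $Z^{-l}$, $Z^l$ and $Z^0$ have covariances $J$, $\kappa J$ and $J/(1+\theta)$.

Index the tuning values by $t=(s,T)$, where $s=\sqrt N\lambda_1$ and $T=\sqrt N(\lambda_1+\lambda_2)$. For $x\in\mathbb R^{\mathcal M}$ let
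$$\mathrm{pen}_t(x)=\sum_{e\in\mathcal M}p_s(|x_e|)+\sum_{f\text{ outer}}p_{T-s}(|x_f|).$$
Its subdifferential at zero is the product of $[-s,s]^{\mathcal N}$ and, for each outer pair, the set
$$\mathcal C_t=[-s,s]^K+\{z:|z|\le T-s\}.$$
This set contains the ball of radius $T$, lies in $[-T,T]^K$, and increases with $s$ and with $T$. Put
$$\delta_t^I=\operatorname{dist}\{G^I_{\mathcal M},\partial\,\mathrm{pen}_t(0)\},\qquad D_t^I=\sqrt N\{\widehat\Omega^I(\lambda)-\widetilde\Omega^I\},$$
$$\mathcal E(t)=N\Big\{\mathrm{CV}(\lambda)-\sum_l\mathcal L_l(\widetilde\Omega^{-l})\Big\}.$$
The selected point $\hat t=(\hat s,\widehat T)$ minimizes $\mathcal E$. We use three facts.

**(F1)** A centered Gaussian quadratic form $U=\sum_bc_b(g_b^2-1)$ with variance $\sigma^2$ obeys Bernstein's inequality,
$$\mathbb P(U>y)\le\exp\{-y^2/(2\sigma^2+4y\max|c_b|)\}.$$
For $\|D\|=1$, the form $\langle W^I,D\rangle$ has $\sigma\asymp1$ and $\max|c_b|=O(N^{-1/2})$. Its Berry–Esseen error is therefore $O(N^{-1/2})$. Its standardized cumulants of order $j\ge3$ are at most $j!(C/\sqrt N)^{j-2}$ in magnitude. By Cramér's theorem in cumulant form (Saulis and Statulevičius, 1991, Lemma 2.3), $\mathbb P(U>\sigma y)\sim1-\Phi(y)$ uniformly for $0\le y\le C\sqrt L$.

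**(F2)** For a $\mu$-strongly convex function, a point with a subgradient of norm $\delta$ is within $\delta/\mu$ of the minimizer. Adding a $\delta$-Lipschitz function moves the minimizer by at most $2\delta/\mu$. Since $|p_s'-p_{s'}'|\le|s-s'|$, the penalized minimizers below are $C\sqrt h$-Lipschitz in $t$ if each has at most $h$ nonzero penalized coordinates.

**(F3)** Every $g\in\partial\,\mathrm{pen}_t(x)$ belongs to $\partial\,\mathrm{pen}_t(0)$. If $f$ is outer and $x_f\ne0$, then $|g_f|\ge T-|x_f|$, because $g_f^\top x_f\ge T|x_f|-2|x_f|^2/a$.

### Reduction of the criterion

**Lemma A.1.** *For each sample $I$ and fixed $D$ and $x$, with probability $1-O(p^{-20})$,*
$$|\langle\widehat W,D\rangle|\le C\sqrt L\|D\|,\qquad|x^\top(\Pi\widehat W-Z)|\le p^{-c}|x|.\tag{S2}$$
*Whp, $\Delta=\widetilde\Omega-\Omega^0$ has operator norm $O(\epsilon_N)$, $G_{\mathcal A}=0$, $|G_{\mathcal M}-Z|_\infty\le p^{-c}$, and $|Z|_\infty\le C\sqrt L$.*

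**Proof.** Work within one group. Write $Y=S-\Gamma$, $E=\operatorname{diag}(S)^{-1/2}-\mathrm{Id}$ and $E_0=-\operatorname{diag}(Y)/2$. By (F1), the entries of $Y$ and $E$ are $O(\epsilon_N)$. Hence, with the remainder measured in $\|\cdot\|$,
$$\widehat\Gamma-\Gamma=Y+(E_0\Gamma+\Gamma E_0)+(EY+YE)+O(\sqrt p\,\epsilon_N^2).$$
By (F1) again, $|(YD)_{ii}|\le C\epsilon_N|D_{\cdot i}|$ for all $i$. Thus $|\langle EY+YE,D\rangle|\le C\sqrt p\,\epsilon_N^2\|D\|$, and (A2) gives $\sqrt{Np}\,\epsilon_N^2\le p^{-c}$. The first two terms of the expansion are a bounded linear function of $Y$. The second equals $H(\Omega^0E_0+E_0\Omega^0)$, which $\Pi$ annihilates. This proves (S2).

Let $\Delta_0=-H_{\mathcal{AA}}^{-1}(\widehat\Gamma-\Gamma)_{\mathcal A}$. Its entries are $O(\epsilon_N)$ by (S2), and so is its operator norm because the degree is bounded. The gradient of the loss on $\mathcal A$ at $\Omega^0+\Delta_0$ has norm $O(\sqrt p\,\epsilon_N^2)$. By (F2), $\|\Delta-\Delta_0\|=O(\sqrt p\,\epsilon_N^2)=o(\epsilon_N)$. The oracle is therefore interior, so $G_{\mathcal A}=0$. Finally, apply $\Pi$ to $G=\widehat W+\sqrt NH\Delta+O(p^{-c})$, and use (S2) and (F1) on each coordinate. □

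Let $r=\lceil L^{9/10}\rceil$, and call a quantity *negligible* if it is $O(e^{-cr})$. A pair is *distant* if its nodes are more than $2r+1$ apart in $A^u$. Only $p^{1+o(1)}$ pairs are not distant. Two indices $(l,f)$ and $(l',f')$ are *neighbors* if a node of $f$ is within $2r$ of a node of $f'$.

**Lemma A.2.** *For each fold $l$ and distant pair $f$ there is a vector $(z_{lf},w_{lf})\sim N(0,\mathrm{Id}_{2K})$ with the following properties. Call $(l,f)$ marked if $|z_{lf}|>T_0:=T_*-L^{1/3}$.*

*(i) Whp, all $Z_f^{-l}-z_{lf}$ and $Z_f^l-\sqrt\kappa\,w_{lf}$ are negligible.*

*(ii) Whp, no two marked indices are neighbors. On $\mathcal N$ and the pairs marked in one fold, $J$ differs from $J_{\mathcal N}\oplus\mathrm{Id}$ by negligible entries.*

*(iii) The point process of marked vectors is within $p^{-c}$ in total variation of a Poisson process. Its intensity is $M\asymp p^2$ times the standard normal law on $\{|z|>T_0\}\times\mathbb R^K$.*

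*(iv) Whp, $|G_f^0|\le(1-c)T_*$ for all pairs, and $|G_f^{-l}|\le(1-c)T_*$ for all pairs that are not distant.*

**Proof.** On $[c_0^{-1},c_0]$, polynomials of degree $r$ approximate $x^{-1}$ and $x^{-1/2}$ with negligible error. As in Demko et al. (1984), row $i$ of $\Gamma_k$ or $\Gamma_k^{1/2}$ therefore has negligible Euclidean norm outside the $r$-ball around $i$.

Let $f=\{i,j\}$ be distant. Up to negligible norm, the column of $H$ at $(k,f)$ is supported on pairs joining the two $r$-balls. None of these pairs lies in $A^u$ or on the diagonal. Thus the corresponding columns of $J$ and $H$ differ negligibly, and their diagonal entry is one up to negligible error. By (F1), $Z_f^I-W_f^I$ is negligible.

Write the data of group $k$, with subjects concatenated, as $\Gamma_k^{1/2}Y_k$, where $Y_k$ has independent rows. Restrict each row of $\Gamma_k^{1/2}$ to its $r$-ball and rescale it to unit length. By (F1), this changes the centered statistic $W_f^I$ negligibly. The modified data at $i$ and $j$ are independent. Given the data at $i$, the $2K$ training and validation statistics are independent centered Gaussians. Their variances are $1+O(\epsilon_N)$ and $\kappa+O(\epsilon_N)$, respectively. Dividing by the conditional standard deviations defines $(z_{lf},w_{lf})$. These approximations hold with probability $1-O(p^{-20})$ for each pair, which proves (i).

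Each vector is independent of the collection of its non-neighbors. An index is marked with probability $p^{-2+o(1)}$ and has $p^{1+o(1)}$ neighbors. Hence the sum $b_1$ of products of marking probabilities over neighboring indices is $p^{-1+o(1)}$.

Let $b_2$ be the sum of joint marking probabilities over distinct neighbors. Let $\psi$ be the norm of the cross-covariance of $W_f^{-l}$ and $W_{f'}^{-l'}$. Apply (F1) to $u^\top W_f^{-l}+v^\top W_{f'}^{-l'}$, with $u,v$ in a $1/L$-net of the unit sphere. This bounds the joint marking probability by $p^{-4/(1+\psi)+o(1)}$.

For each index, $\psi=o(1)$ for all but $p^{o(1)}$ neighbors. For the remaining neighbors, $\psi\le1-c$ by (S1). When $f\ne f'$ this follows from $H\succeq c_0^{-2}$. When $l\ne l'$ it follows from $\operatorname{tr}(P_{-l}P_{-l'})\le\nu-(n/V-1)$. Therefore $b_2\le p^{-c}$, which gives (ii).

Theorem 2 of Arratia et al. (1989) bounds the total variation distance between such locally dependent indicators and a Poisson process with the same means by $4(b_1+b_2)$. Splitting each indicator according to a finite partition of $\mathbb R^{2K}$ changes neither sum. Refining the partition proves (iii).

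For (iv), use (F1), a net of the sphere and a union bound. The $p^{1+o(1)}$ pairs that are not distant have coordinate variances at most $2-c$. In the full sample, the distant pairs have variances $(1+o(1))/(1+\theta)$. □

By (iii) and the normal tail, the following hold whp:
$$\begin{gathered}\#\{\text{marked}\}\le e^{CL^{5/6}},\qquad\#\{|z|>T_*-3\}\le e^{C\sqrt L},\\ \#\{|z|_\infty>T_*-\tfrac12\}\ge e^{c\sqrt L},\qquad\max|z|\le T_*+1.\end{gathered}\tag{S3}$$

Let $x_t^l$ minimize $\frac12x^\top Jx+x^\top G^{-l}_{\mathcal M}+\mathrm{pen}_t(x)$, and put
$$Q(t)=\sum_l\{\tfrac12(x_t^l)^\top Jx_t^l+(Z^l)^\top x_t^l\}.$$
By (F2) and (F3), $|x_t^l|\asymp\delta_t^{-l}$.

**Lemma A.3.** *There is a constant $C_1$ such that the following hold whp.*

*(i) Let $I\in\{0,-l\}$ and $\delta_t^I\le C_1\sqrt L$. Then $\|D_t^I\|\le C\delta_t^I$, and all fitted true edges exceed $a\bar\lambda$ in magnitude. Moreover, $\|G^I+HD_t^I+g\|\le p^{-c}$ for a subgradient $g$ of $\mathrm{pen}_t$ at $(D_t^I)_{\mathcal M}$, extended by zero on $\mathcal A$.*

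*(ii) $\mathcal E(\hat t)\le0$, $\max_l\delta_{\hat t}^{-l}\le C_1\sqrt L$, and $\widehat T\ge T_*-1$.*

*(iii) $\mathcal E(t)=Q(t)+O(p^{-c})$ uniformly over $t\in\Lambda$ with $\max_l\delta_t^{-l}\le C_1\sqrt L$.*

**Proof.** At the oracle, both penalties are flat on the true edges. Hence (F2) gives $\|D_t\|\le C\delta_t$ for every $t\in\Lambda$. If $\|D_t\|=o(\sqrt N)$, the eigenvalue constraint is inactive, and the optimality condition gives
$$\|G+HD_t+g\|\le C(\epsilon_N+\|D_t\|/\sqrt N)\|D_t\|,\tag{S4}$$
where $g$ is a subgradient of the full rescaled penalty. For any given $C_1$, part (i) follows once $B_0$ is large.

At a point of $\Lambda$ with $\lambda_1\ge\bar\lambda/2$, every $\delta_t^{-l}$ is zero. Thus $\mathcal E(\hat t)\le0$. With $D=D_t^{-l}$, fold $l$ contributes
$$\langle\widehat W^l,D\rangle+\sqrt N\langle\Gamma-(\widetilde\Omega^{-l})^{-1},D\rangle+\mathcal B(D)\tag{S5}$$
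to $\mathcal E(t)$. Here $\mathcal B(D)\ge\|D\|^2/(2R^2)$ is $N$ times the Bregman remainder of the loss.

The maps $D_t^{-l}$ and $x_t^l$ are independent of fold $l$ and are $Cp$-Lipschitz in $t$. Apply (S2) conditionally on a net of mesh $p^{-4}$, and use $\|\widehat W^l\|+|Z^l|\le Cp\sqrt L$ between net points. With an additive error $p^{-1}$, (S2) then holds uniformly for $D_t^{-l}$, for $D_t^{-l}-\Pi^*x_t^l$, and for $x_t^l$.

The middle term of (S5) is at most $C\sqrt{pL}\|D\|$ in magnitude. Hence $\|D\|^2\le CpL=o(N)$ in every fold at $\hat t$. We may then use (S4), which shows that the middle term equals
$$-\sqrt N\langle\Delta,g\rangle+O\{p^{-c}(\|D\|+\|D\|^2)\}.\tag{S6}$$
On a true edge, $|g_e|\le2\sqrt N\bar\lambda$, and $g_e\ne0$ requires $|D_e|\ge\sqrt N\bar\lambda$. So the first term of (S6) is at most $(C/B)\|D\|^2$ in magnitude. For large $B_0$, (S5) is therefore at least $c\|D\|^2-C\sqrt L\|D\|-p^{-1}$.

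Summing over folds gives $\|D\|\le C\sqrt L$ at $\hat t$. The true edges then remain in the flat region, and (S4) with (F3) gives $\delta_{\hat t}^{-l}\le C\|D\|$. This fixes $C_1$ independently of $B$. If $\widehat T<T_*-1$, the third count in (S3) would give $\sum_l(\delta_{\hat t}^{-l})^2\ge e^{c\sqrt L}$, a contradiction. This proves (ii).

For (iii), note that $\Pi^*x_t^l$ minimizes $\langle G,D\rangle+\frac12\langle D,HD\rangle+\mathrm{pen}_t(D_{\mathcal M})$. By (i) and (F2), it is within $O(p^{-c})$ of $D_t^{-l}$. In (S5), the first term is thus $(Z^l)^\top x_t^l+O(p^{-c})$. The second is $O(p^{-c})$ by (S6), since $g_{\mathcal A}=0$. The third is $\frac12(x_t^l)^\top Jx_t^l+O(p^{-c})$ by Taylor expansion. □

We now separate the discordant entries from the outer pairs. Define
$$v_s^l=\arg\min_{v\in\mathbb R^m}\Big\{\tfrac12v^\top J_{\mathcal N}v+v^\top Z_{\mathcal N}^{-l}+\sum_ep_s(|v_e|)\Big\},$$
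$$d_t(z)=\arg\min_{x\in\mathbb R^K}\Big\{\tfrac12|x-z|^2+\sum_kp_s(|x_k|)+p_{T-s}(|x|)\Big\}.$$
Let $\mathbf d_t$ and $\mathbf w$ stack $d_t(z_{lf})$ and $w_{lf}$ over the marked indices. Put
$$Q_{\rm in}(s)=\sum_l\{\tfrac12(v_s^l)^\top J_{\mathcal N}v_s^l+(Z_{\mathcal N}^l)^\top v_s^l\},\qquad Q_{\rm out}(t)=\tfrac12|\mathbf d_t|^2-\sqrt\kappa\,\mathbf w^\top\mathbf d_t.$$

**Lemma A.4.** *Suppose $m$ is at most a fixed power of $L$. Let*
$$\Lambda'=\{t\in\Lambda:T\ge T_*-1,\ \max_l\delta_t^{-l}\le L^{3/10}\}.$$
*Whp, $\hat t\in\Lambda'$, and $\mathcal E(t)=Q_{\rm in}(s)+Q_{\rm out}(t)+o(1)$ uniformly on $\Lambda'$.*

**Proof.** Let $T\ge T_*-1$ and $x=x_t^l$. By (F3), an outer pair with $x_f\ne0$ satisfies
$$|G_f^{-l}|+|(Jx)_f|+|x_f|\ge T.\tag{S7}$$
By (S3) and Lemma A.2, at most $e^{C\sqrt L}$ outer pairs have $|G_f^{-l}|>T-1$, and $|x|^2\le e^{C\sqrt L}$. At most $C|x|^2$ other pairs satisfy (S7). So $x$ has at most $e^{C\sqrt L}$ nonzero coordinates.

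By (F2), $x_t^l$ is therefore $e^{C\sqrt L}$-Lipschitz in the $\ell_1$ norm on this range. Conditional on the training data, apply (F1) on a net of size $e^{C\sqrt L}$. Between net points use $|Z^l|_\infty\le C\sqrt L$. This gives $|(Z^l)^\top x_t^l|\le CL^{1/4}|x_t^l|+1$ uniformly, whp. Since $Q(\hat t)\le o(1)$, we get $|x_{\hat t}^l|\le CL^{1/4}$, so $\hat t\in\Lambda'$.

On $\Lambda'$ we have $|x|\le CL^{3/10}=o(T-T_0)$. By (S7), $x$ vanishes on all unmarked outer pairs. At most $e^{CL^{5/6}}$ coordinates remain, and any fixed power of this number times a negligible quantity is negligible. Lemmas A.1 and A.2 with (F2) show that $x$ differs negligibly from $(v_s^l,(-d_t(z_{lf}))_f)$. Substituting into $Q(t)$ completes the proof. □

### The two parts of the criterion

The next lemma is the source of the triple logarithm.

**Lemma A.5.** *Take all suprema over $T\ge T_*-1$ and $0\le s\le T$.*

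*(i) $\sup\{-Q_{\rm out}(t)\}\le\kappa\ell+o_P(\ell)$.*

*(ii) For any deterministic $\sigma=\sigma_p\in(0,1]$, $\sup_{s\ge\sigma}\{-Q_{\rm out}(t)\}\le O_P\{1+\log\log(4/\sigma)\}$.*

*(iii) Suppose $\Lambda$ is fine, and fix $\varepsilon>0$. With probability tending to one, some $t\in\Lambda$ satisfies $s\le2T_*^{-1/3}$, $T\ge T_*-1$, $|\mathbf d_t|^2\le3\kappa\ell$, and $Q_{\rm out}(t)\le-(1-\varepsilon)\kappa\ell$.*

**Proof.** By Lemma A.2(iii), we may take the marked points to be Poisson. Given the points $z$, the vector $\mathbf w$ is then standard normal. By (S3), it suffices to consider $|T-T_*|\le1$.

*Step 1: the thresholding map.* Let $S_s$ be coordinatewise soft thresholding. When $S_sz\ne0$, put
$$\varrho=|S_sz|,\qquad u=S_sz/\varrho,\qquad y=s+\varrho,\qquad\chi=|u|_1-1,$$
and let $j$ be the number of nonzero coordinates of $u$. The distance from $z$ to $\mathcal C_t$ is $\xi=(y-T)_+$, with $\xi=0$ if $S_sz=0$.

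Let $\beta=(1-2/a)^{-1}$. By (F2) and (F3), $\xi\le|d_t(z)|\le\beta\xi$, and $d_t(z)$ is $C$-Lipschitz in $t$. If $\xi\le(a-2)\min(s,T-s)$, substitution into the optimality condition shows that $d_t(z)=\beta\xi u$. Also $\partial_sy=-\chi$ and $|\partial_su|\le\sqrt K\,\mathbb 1\{j\ge2\}/\varrho$. Hence, for almost every $s$ at fixed $T$,
$$|\partial_sd_t|\le C\,\mathbb 1\{\xi>0\}\Big[\chi+\mathbb 1\{j\ge2\}\frac\xi\varrho+\mathbb 1\{\xi\ge(a-2)\min(s,T-s)\}\Big].\tag{S8}$$

*Step 2: the law of an exceedance.* The squares of the $j$ coordinates of $z$ that exceed $s$ in magnitude sum to $y^2+(j-1)s^2+2s\varrho\chi$. Use polar coordinates on the positive part of the unit sphere in $\mathbb R^j$. For standard normal $z$, the joint density of $j$, $y$ and the direction is
$$C_j\{2\Phi(s)-1\}^{K-j}\varrho^{j-1}\exp\{-y^2/2-(j-1)s^2/2-s\varrho\chi\}.\tag{S9}$$
Expanding $|u|_1^2$ shows that $\chi$ is comparable to the second largest $|u_k|$. So $\{\chi\le h\}$ has surface measure of order $(h\wedge1)^{j-1}$, and $e^{-s\varrho\chi}$ integrates to order $(1+s\varrho)^{1-j}$. For $y>\max(s,T_*-2)$, (S9) gives the following.

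- The density of $y$ is of order $e^{-y^2/2}\{(s\wedge1)+1/y\}^{1-K}$.
- $\mathbb P(j\ge2\mid y)\le Ce^{-s^2/2}$ and $\mathbb P(j<K\mid y)\le Cs$.
- $\mathbb E(\chi^2\mid y,j)\le C(1+s\varrho)^{-2}$, and $\chi=0$ if $j=1$.

In particular, $T_*\xi$ has an exponential tail given $\xi>0$. Set
$$\rho_t^2=p^2T_*^{-3}e^{-T^2/2}\{(s\wedge1)+1/T_*\}^{1-K}.$$
The expected numbers of points with $\xi>0$ and with $\xi>1/T_*$ are both of order $T_*^2\rho_t^2$. Moreover,
$$\mathbb E|\mathbf d_t|^2\asymp\rho_t^2,\qquad\mathbb E\sum_z|d_t(z)|^4\le C\rho_t^2/L.\tag{S10}$$

*Step 3: upper bounds.* Divide the range of $s$ into $O(\log L)$ bins: the range $s\ge1$, dyadic intervals down to order $1/T_*$, and a last interval containing zero. Divide the range of $T$ into intervals of length $1/T_*$. On each resulting cell, $\rho_t$ is comparable to its value $\rho$ at the lower left corner. Within a bin, these values decrease geometrically as $T$ increases.

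Fix a cell with lower level $T'$. Let $F(s,z)$ be the supremum of the right side of (S8) over its levels. Step 2 gives
$$\Big\{\mathbb E\sum_zF(s,z)^2\Big\}^{1/2}\le C\rho\Big[\frac{e^{-s^2/8}}{(s\wedge1)+1/T_*}+\frac1{T_*}+T_*e^{-cT_*\min(s,T'-s)_+}\Big].\tag{S11}$$
For $s\le T_*/2$, the three terms correspond to those of (S8), using $\varrho\ge T_*/3$. For $s>T_*/2$, bound the first two terms of (S8) by $C\,\mathbb 1\{j\ge2\}$. The bracket in (S11) has bounded integral over each bin.

In the $T$ direction, the speed of $\mathbf d_t$ is at most $C$ times the square root of the number of exceedances at the lower left corner. Together with (S11) and Minkowski's inequality, this yields random nondecreasing functions $h_1,h_2$ such that, on the cell,
$$|\mathbf d_{(s_1,T_1)}-\mathbf d_{(s_2,T_2)}|\le|h_1(s_1)-h_1(s_2)|+|h_2(T_1)-h_2(T_2)|.\tag{S12}$$
Their total increments have $L^2$ norm at most $C\rho$.

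In each bin, merge the cells with $\rho<1$ into one cell and assign it $\rho=1$. Summing a geometric series shows that (S12) still holds there. On every other cell, monotonicity of $\mathcal C_t$ and the Poisson count of points with $\xi>1/T_*$ give $\inf|\mathbf d_t|\ge c\rho$, except with probability $e^{-cL}$. Let $\mathcal G$ be the event that this holds on all those cells. Then $\mathbb P(\mathcal G)\to1$.

Put $\zeta_t=\mathbf w^\top\mathbf d_t/\max(1,|\mathbf d_t|)$. Cut each cell into pieces on which $h_1$ and $h_2$ vary by at most $\rho$. By Cauchy–Schwarz, the expected number of pieces is bounded. On $\mathcal G$, the normalized vectors $\mathbf d_t/\max(1,|\mathbf d_t|)$ in one piece form a $C$-Lipschitz image of a subset of the unit square. They have norm at most one. Conditional on the points, Dudley's entropy bound and Gaussian concentration apply to each piece. Therefore, for $x\ge C$,
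$$\mathbb P\Big(\sup_{\rm cell}\zeta_t>x,\ \mathcal G\Big)\le Ce^{-(x-C)^2/2}.$$
On $\mathcal G$, the inequality $-Q_{\rm out}(t)>(1+\kappa x^2)/2$ forces $\zeta_t>\max(x,c\rho)$. Summing over the geometric values of $\rho$ and enlarging $C$ gives
$$\mathbb P\Big(\sup_{\rm bin}\{-Q_{\rm out}\}>\frac{1+\kappa x^2}2,\ \mathcal G\Big)\le Ce^{-(x-C)^2/2}.$$
There are $O(e^\ell)$ bins in all, and $O\{\log(4/\sigma)\}$ of them meet $\{s\ge\sigma\}$. A union bound proves (i) and (ii).

*Step 4: lower bound.* Fix a large $b$. Take all $s_i=b^{-i}T_*^{-1/3}$, $i\ge0$, that exceed $T_*^{-2/3}$. Their number is of order $\log L=e^\ell$. By (S10) and continuity, we can choose $t_i=(s_i,T_i)$ with $|T_i-T_*|\le1/2$ and $\mathbb E|\mathbf d_{t_i}|^2=2\kappa\ell$.

Move each $t_i$ to a nearest point of $\Lambda$, a distance $o(1/T_*)$. By Step 3, the $L^2$ speed of $\mathbf d_t$ is at most $CT_*\rho_t$ in both directions. So now $\mathbb E|\mathbf d_{t_i}|^2=(2+o(1))\kappa\ell$.

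Weight the normal law by $|d_{t_i}(z)|^2$, which is comparable to $\xi^2$, and normalize it. By (S9), under this law $j=K$ with probability $1-o(1)$. Given $j=K\ge2$, the variable $s_i\varrho\chi$ has bounded mean and is below $h$ with probability at most $Ch$. Let $z_{(2)}$ be the second largest absolute coordinate of $z$. Since $\varrho\chi\asymp z_{(2)}-s_i$, the set
$$\{z:b^{-1/3}\le s_iz_{(2)}\le b^{1/3}\}$$
has weighted probability at least $1-Cb^{-1/3}-o(1)$. These sets are disjoint for different $i$. By Cauchy–Schwarz,
$$|\mathbb E\,\mathbf d_{t_i}^\top\mathbf d_{t_{i'}}|\le\{Cb^{-1/6}+o(1)\}\ell\qquad(i\ne i').$$

By (S10), each such inner product and each squared norm has variance $O(\ell/L)$. There are $O(\log^2L)$ of them, so all lie within one of their means with probability tending to one. On this event, the $\zeta_{t_i}$ are conditionally standard normal with correlations at most $\psi=Cb^{-1/6}$. Slepian's comparison with an equicorrelated family gives
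$$\max_i\zeta_{t_i}\ge\sqrt{2(1-\psi)\ell}-o_P(\sqrt\ell).$$
At the maximizing index, $-Q_{\rm out}(t_i)\ge(2\sqrt{1-\psi}-1)\kappa\ell-o_P(\ell)$. Taking $b$ large proves (iii). □

**Lemma A.6.** *Let $m\ge1$, and put $\gamma=1/(8Vc_0^2)$.*

*(i) Uniformly in $s\le1$, $|Q_{\rm in}(s)-Vm/2|\le Cms+O_P(\sqrt m)$.*

*(ii) Uniformly in $s\ge0$, $Q_{\rm in}(s)\ge c\sum_l|S_sZ_{\mathcal N}^{-l}|^2-O_P(\log2m)$.*

*(iii) If $m\to\infty$, there is a deterministic $\tau$ such that, with probability tending to one, $|Z_{\mathcal N}^0|_\infty\le\tau-1$ and $|S_{\tau+1}Z_{\mathcal N}^{-l}|^2\ge m^{\gamma/2}$ for every $l$.*

**Proof.** Let $\varphi\ge0$ be a $C$-Lipschitz function of $W^I$. As a function of the underlying standard normal variables, its squared gradient is at most $C\max_k\|S_k^I\|_{\rm op}$. This has bounded mean because $p=O(N)$. The Gaussian Poincaré inequality gives
$$\varphi=(\mathbb E\varphi^2)^{1/2}+O_P(1).\tag{S13}$$

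We have $v_0^l=-J_{\mathcal N}^{-1}Z_{\mathcal N}^{-l}$. By (S13), $(v_0^l)^\top J_{\mathcal N}v_0^l=m+O_P(\sqrt m)$. The validation term has mean zero and variance $\kappa m$. Finally, $v_s^l$ is $C\sqrt m$-Lipschitz in $s$, and $|Z_{\mathcal N}^I|\le C\sqrt m+O_P(1)$. This proves (i).

For (ii), note that $|v_s^l|\asymp|S_sZ_{\mathcal N}^{-l}|$. Conditional on the training data, apply (F1) on a net of mesh $1/m$ in $[0,|Z_{\mathcal N}^{-l}|_\infty]$. Uniformly in $s$, this gives
$$|(Z_{\mathcal N}^l)^\top v_s^l|\le O_P(\sqrt{\log2m})\,|v_s^l|+O_P(1).$$
Completing the square proves (ii).

For (iii), define $\tau$ by $\sum_{e\in\mathcal N}\exp\{-\tau^2/(2J_{ee})\}=m^\gamma$. Since $c_0^{-2}\le J_{ee}\le2$, we have $c_0^{-2}\log m\le\tau^2\le4\log m$. By (F1),
$$\mathbb P(|Z_{\mathcal N}^0|_\infty>\tau-1)\le m^{\gamma+o(1)}e^{-\theta\tau^2/4}\to0,$$
$$\mathbb E|S_{\tau+1}Z_{\mathcal N}^{-l}|^2\ge\sum_e\mathbb P(|Z_e^{-l}|>\tau+2)\ge m^{\gamma-o(1)}.$$
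Now apply (S13). □

## B Proof of Theorem 1

We first show that $\hat s$ is small, and then examine the final fit.

Let $t^\circ$ be the point given by Lemma A.5(iii) with $\varepsilon/2$ in place of $\varepsilon$. Since $m=O(\ell)$, we have $\delta_{t^\circ}^{-l}=O_P(\sqrt\ell)$. So $t^\circ\in\Lambda'$ with probability tending to one. The hypothesis says that $Vm/2\le(1-\varepsilon)\kappa\ell$. Lemmas A.4 and A.6(i) give
$$\mathcal E(t^\circ)\le\frac{Vm}2-\Big(1-\frac\varepsilon2\Big)\kappa\ell+o_P(\ell)\le-\frac\varepsilon2\kappa\ell+o_P(\ell).$$
By Lemmas A.5(ii) and A.6(ii), $\mathcal E(t)\ge-o_P(\ell)$ uniformly over $t\in\Lambda'$ with $s\ge\ell^{-2}$. Hence $\hat s<\ell^{-2}$ with probability tending to one.

Let $D=D_{\hat t}^0$. Since $\widehat T\ge T_*-1$, Lemma A.2(iv) gives $\delta_{\hat t}^0\le|G_{\mathcal N}^0|=O_P(\sqrt m)$. So Lemma A.3(i) applies, and every true edge is retained. For every outer pair,
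$$|g_f|+|D_f|\le(1-c)T_*+C\|D\|+p^{-c}<\widehat T,$$
so $D_f=0$ by (F3). Applying $\Pi$ to the optimality condition now gives
$$|D_{\mathcal N}+J_{\mathcal N}^{-1}Z_{\mathcal N}^0|\le C\sqrt m(\hat s+p^{-c})\le C\sqrt m\,\ell^{-2}.$$
Each coordinate of $J_{\mathcal N}^{-1}Z_{\mathcal N}^0$ has variance of order one. By the Berry–Esseen bound, the probability that any of them is within $C\sqrt m\,\ell^{-2}$ of zero is $O(m^{3/2}\ell^{-2}+mN^{-1/2})=o(1)$. Thus all $m$ discordant entries are fitted as nonzero, and every $\widehat A_k$ equals $A^u$. □

## C Proof of Theorem 2

By Lemmas A.2(iv) and A.3(ii), whp every outer score $G_f^0$ lies in $\mathcal C_{\hat t}$. It therefore suffices to show that $\hat s\ge|G_{\mathcal N}^0|_\infty$. In that case $\delta_{\hat t}^0=0$, and Lemma A.3(i) gives the oracle estimator with all true edges present. This settles $m=0$. Passing to subsequences, we may treat the remaining cases separately.

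Suppose $m\ge L^{4/\gamma}$, and take $\tau$ from Lemma A.6(iii). If $\hat s\le\tau$, then $(\delta_{\hat t}^{-l})^2\ge m^{\gamma/2}\ge L^2$, contrary to Lemma A.3(ii). So $\hat s>\tau\ge|G_{\mathcal N}^0|_\infty$ with probability tending to one.

Suppose $(1+\varepsilon)m^*\le m<L^{4/\gamma}$, so that Lemma A.4 applies. Fix a small $\sigma>0$. For $t\in\Lambda'$ with $s\le\sigma$, Lemmas A.5(i) and A.6(i) give
$$\mathcal E(t)\ge\frac{Vm}2\Big(1-\frac1{1+\varepsilon}\Big)-C\sigma m-o_P(m).$$
For $t\in\Lambda'$ with $\sigma\le s\le\tau$, Lemmas A.5(ii) and A.6(ii)–(iii) give
$$\mathcal E(t)\ge cm^{\gamma/2}-O_P(\log m).$$
Both bounds are positive with probability tending to one, whereas $\mathcal E(\hat t)\le0$. Again $\hat s>\tau$.

Finally, suppose $m<L^{4/\gamma}$ and $\lambda_2\le C\lambda_1$ on $\Lambda$. Then $\hat s\ge(T_*-1)/(1+C)$, while $|G_{\mathcal N}^0|_\infty=O_P(\sqrt{\log L})$ by (F1). □

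## D Proof of Theorem 3

We show that one discordant entry looks like a true edge in every sample with probability at least $m^{-\theta-o(1)}$, and that cross-validation then makes an error.

For $e=(k,\{i,j\})\in\mathcal N$, both nodes are isolated in graph $k$. Hence $J_{\mathcal N}=\mathrm{Id}$, $Z_e^I=W_e^I$, and the vectors $(Z_e^I)_I$ are independent over $e$. Define $Q_{\rm out}'$ by omitting from $Q_{\rm out}$ the $p^{1+o(1)}$ pairs that touch these components. It is independent of all $Z_{\mathcal N}^I$, and it equals $Q_{\rm out}$ whp.

Let $z_0=\sqrt{2\log m}+3$. Let $E_e$ be the event that

- $Z_e^I\in[z_0,z_0+1]$ for all $2V+1$ samples $I$;
- $|Z_{e'}^{-l}|\le z_0-2$ for all $e'\in\mathcal N\setminus\{e\}$ and all $l$;
- $-Q_{\rm out}'(t)\le z_0/4$ whenever $s\ge1$ and $T\ge T_*-1$.

The events $E_e$ are disjoint, and the three conditions are independent. The last two have probability tending to one, by (F1) and Lemma A.5(ii).

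For the first condition, condition on the data at node $i$ of group $k$. Then $(Z_e^I)_I$ is Gaussian, and whp its covariance is within $p^{-c}$ of that given by (S1). Since $P_IP_0=P_I$, the regression coefficient of each $Z_e^I$ on $Z_e^0$ is $1+O(p^{-c})$. The residuals are independent of $Z_e^0$ and have bounded variances. They all lie in $[-1/4,1/4]$ with probability at least $c$. Also, $Z_e^0\in[z_0+1/3,z_0+2/3]$ has probability $m^{-1-\theta-o(1)}$. Therefore
$$\mathbb P\Big(\bigcup_eE_e\Big)\ge m^{-\theta-o(1)}.$$
The exceptional events of Lemmas A.1–A.4 have probability $O(e^{-c\sqrt L})$, which is of smaller order. We discard them.

On $E_e$ and for $s\ge z_0-2$, only coordinate $e$ of $v_s^l$ can be nonzero. It equals $-(1-1/a)^{-1}(Z_e^{-l}-s)_+$. Thus $Q_{\rm in}$ is nondecreasing on $[z_0-2,\infty)$, with slope at least $z_0-6$ on $[z_0-2,z_0]$.

Choose $t^\circ\in\Lambda$ with $s^\circ=z_0-1+o(1)$ and $T^\circ>T_*+2$. Then $t^\circ\in\Lambda'$ and $Q_{\rm out}(t^\circ)=0$. Every $t\in\Lambda'$ with $s\ge z_0-1/2$ satisfies
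$$\mathcal E(t)-\mathcal E(t^\circ)\ge z_0/3-z_0/4-o(1)>0.$$
Hence $\hat s<z_0-1/2<|G_e^0|=\sqrt N|\widehat\Gamma^0_{kij}|$.

Suppose all the estimated graphs were correct. Then nodes $i$ and $j$ would be isolated in $\widehat\Omega_k$, with diagonal entries equal to one. The entry $e$ could be perturbed in either direction within the constraint set. The pair would be present in another group, so the group penalty would have zero derivative in this coordinate. Optimality would then require $\sqrt N|\widehat\Gamma^0_{kij}|\le\hat s$, a contradiction. □
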